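# Quasi-Polynomial Chains of Dual-Efficient Bases in Multiobjective Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armand and Malivert proved that the lexicographically admissible dual-efficient bases of a multiobjective linear program form a connected graph reaching all efficient vertices and extreme directions. This paper gives a quantitative strengthening of their theorem. Consider a problem with $m$ equations, $n+m$ nonnegative variables, and any number of objectives. Every dual-efficient basis is the root of a tree of dual-efficient bases which has the same reach and at most $(2m+2)^{\lceil\log_2 n\rceil}+1$ nodes per efficient vertex or direction. When the efficient edges are given, the tree can be computed in quasi-polynomial time per vertex or direction. In contrast, there are bicriteria problems with $m+2$ efficient vertices on which the lexicographical rule needs $2^{(m-1)/2}$ bases, whatever its starting basis. A polynomial bound in our theorem would imply the polynomial Hirsch conjecture.

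**Key Words.** Multiobjective linear programming, efficient bases, degeneracy, lexicographical rule, diameter of polyhedra.

## 1. Introduction

Simplex methods for multiobjective linear programming explore the efficient set by pivoting from one dual-efficient basis to another (Refs. 1–4). A degenerate vertex may carry exponentially many such bases, so one looks for a small connected family which still reaches all efficient vertices. Armand and Malivert (Ref. 1, Theorem 2.2) showed that the bases admissible for the lexicographical rule form a connected family with this reach. Armand (Ref. 5) then proved a connectedness property at a single vertex. The same device is used for the neighborhood problem of Gal and Kruse (Refs. 6–8) and in multiparametric programming (Ref. 9). It does not keep the family small, since a perturbation may create exponentially many vertices (Ref. 10). Methods working in the objective space (Refs. 11–12) avoid bases and leave aside the question of how many are needed.

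Short sequences of degenerate pivots are known for a single objective. Kukharenko and Sanità (Ref. 13) leave a nonoptimal vertex in linearly many simplex pivots. Black, Kafer, and Sanità (Ref. 14) do so along a given edge of a shadow path. These statements do not require the intermediate bases to be dual-efficient, and this requirement is the difficulty in our setting.

We show that quasi-polynomially many dual-efficient bases per efficient vertex or direction always suffice, with no assumption on degeneracy or on the number of objectives. To our knowledge, no bound below an exponential one was available. Section 2 proves this result, which contains the connectedness theorem of Ref. 1. The proof turns the passage through a degenerate vertex into a descending path on an auxiliary polyhedron. Viewing the bases of a one-parameter program as edges of a polyhedron is classical, and the bound on the path comes from the argument of Kalai and Kleitman (Refs. 15–16), with the accounting of Todd (Ref. 17). Section 3 gives that argument in the form we need and derives an algorithm. Section 4 shows that a polynomial bound would imply the polynomial Hirsch conjecture, which is open (see Ref. 18). Section 5 shows that our bound cannot be attained inside any lexicographic graph.

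## 2. Efficiency and Chains of Bases

We consider the problem

$$\text{(LVMP)}\qquad \max\{CX: X\in S\},\qquad S=\{X\in\mathbb R^{n+m}: AX=b,\ X\ge0\},$$

where $A$ is an $m\times(n+m)$ matrix of rank $m$, $n\ge1$, and $C$ has $k$ rows. In Ref. 1, $A$ contains an identity matrix and $b\ge0$. That form is reached by pivoting on a feasible basis, which changes none of the objects below. Inequalities between vectors are componentwise.

A solution $X\in S$ is efficient if no $X'\in S$ satisfies $CX'\ge CX$ and $CX'\ne CX$. We suppose that efficient solutions exist. For $\lambda>0$, let $\mathrm{LP}(\lambda)$ be the problem of maximizing $\lambda^TCX$ over $S$. Let $\Gamma$ be the graph of efficient vertices and bounded efficient edges. The following facts are classical (Refs. 1–2).

**Proposition 2.1.**

(i) A convex subset of $S$ consists of efficient solutions if and only if all its points solve $\mathrm{LP}(\lambda)$ for one $\lambda>0$.

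(ii) The graph $\Gamma$ is connected.

**Proof.** For a single point, (i) is the weighting theorem (Ref. 1, Proposition 2.1). For a convex set, apply it to a relative interior point.

For (ii), take two vertices solving $\mathrm{LP}(\lambda)$ and $\mathrm{LP}(\lambda')$. For each $\mu\in[\lambda,\lambda']$, the problem $\mathrm{LP}(\mu)$ is bounded, and the graph of its optimal face lies in one component of $\Gamma$. The set of $\mu$ for which a given vertex is optimal is closed. The components of $\Gamma$ thus split the segment into finitely many disjoint closed sets, so only one of these sets is nonempty. □

An efficient extreme direction is an extreme ray of the recession cone of $S$ along which some efficient vertex can be moved indefinitely while remaining efficient. By (i), it is an extreme ray of the recession cone of an efficient face. Hence it is the direction of an unbounded efficient edge.

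A basis is a set $B$ of $m$ indices such that the submatrix $A^B$ is nonsingular and $(A^B)^{-1}b\ge0$. Its complement is denoted by $N$, and it specifies the vertex $X$ with $X_N=0$. The degeneracy degree of a vertex is $m$ minus the number of its positive components. The multipliers and reduced costs of $B$ for the weight $\lambda$ are

$$U^T=\lambda^TC^B(A^B)^{-1},\qquad \Delta=U^TA-\lambda^TC .$$

The basis is $\lambda$-dual-efficient if $\lambda>0$ and $\Delta\ge0$, and dual-efficient if this holds for some $\lambda$. If in addition $\Delta_j=0$ for some $j\in N$, the column $j$ is called $\lambda$-degenerate. The direction $D(B,j)$ of a column $j\in N$ is the vector of $\ker A$ equal to $1$ at $j$ and to $0$ on the rest of $N$.

We use two graphs of Ref. 1.

$(\mathscr H)$ The nodes are the dual-efficient bases. Two nodes are joined if one is obtained from the other by a pivot on a positive entry of a $\lambda$-degenerate column, for some $\lambda$. Such a pivot preserves the multipliers for this $\lambda$, and the relation is symmetric.

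$(\mathscr L_{B_0})$ Given an ordered basis $B_0$, put $b_\varepsilon=b+A^{B_0}(\varepsilon,\dots,\varepsilon^m)^T$ with $\varepsilon>0$ small. Every basis feasible for $b_\varepsilon$ is nondegenerate for $b_\varepsilon$ and feasible for $b$, and the lexicographical rule is the ratio test for $b_\varepsilon$. The graph $\mathscr L_{B_0}$ is the graph $\mathscr H$ of the problem with right-hand side $b_\varepsilon$. It is a subgraph of $\mathscr H$.

A path of $\mathscr H$ is called a chain. A direction $D\ge0$ is adjacent to a node $B$ if it is a positive multiple of $D(B,j)$ for a $\lambda$-degenerate column $j$. A subgraph of $\mathscr H$ is *exhaustive* if its nodes specify all efficient vertices and every efficient extreme direction is adjacent to one of its nodes. Theorem 2.2 and Remark 2.1 of Ref. 1 state that $\mathscr L_{B_0}$ is connected and exhaustive.

We first describe the bases of one vertex $X$. Let $\sigma$ be its degeneracy degree and let $I=\{j:X_j=0\}$, so that $|I|=n+\sigma$. On the $n$-dimensional space $V=\ker A$, define the linear forms

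$$a_j(D)=-D_j\quad(j\in I),\qquad c_\lambda(D)=\lambda^TCD .$$

For $F\subset I$, let $K(F)$ be the convex cone generated by the $a_j$, $j\in F$.

**Proposition 2.2.**

(i) A set $N\subset I$ is the complement of a basis $B$ specifying $X$ if and only if the $a_j$, $j\in N$, form a basis of the dual space $V^*$.

(ii) Such a basis is $\lambda$-dual-efficient if and only if $c_\lambda\in K(N)$. Its column $j$ is $\lambda$-degenerate if and only if $c_\lambda\in K(N\setminus\{j\})$.

(iii) Let $F\subset I$ index $n-1$ independent forms, all vanishing at some $D\neq0$. If $i,j\in I$ and $a_i(D)a_j(D)<0$, then $F\cup\{i\}$ and $F\cup\{j\}$ are complements of bases. The second basis is obtained from the first by a positive pivot on column $i$.

**Proof.** The matrix $A^B$ is nonsingular exactly when no nonzero vector of $V$ vanishes on $N$. This gives (i). For $D\in V$, we have $\Delta D=-\lambda^TCD$. Hence $c_\lambda=\sum_{j\in N}\Delta_ja_j$, which gives (ii).

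In (iii), both sets are complements of bases by (i). For the first basis $B$, we have $D(B,i)=-D/a_i(D)$. The tableau entry in column $i$ and in the row of $j$ is therefore $-D(B,i)_j=-a_j(D)/a_i(D)>0$. □

The length of our chains is governed by the following quantity. Let a polyhedron $R$ be defined by $d+e$ inequalities in an affine space of dimension $d$. We call $e$ the excess. The inequalities are in general position if at most $d$ of them are tight at any point of the space.

Given an affine function $s$, a path of edges of $R$ is *descending* if $s$ decreases strictly along each edge. Such a path is *complete* if it ends at a vertex minimizing $s$ on $R$, or ends with an unbounded edge. Let $h(d,e)$ be the least integer with the following property: for every system in general position of dimension at most $d$ and excess at most $e$, every $s$, and every vertex, some complete descending path from this vertex has at most $h(d,e)$ edges. The function $s$ is allowed to be constant on some edges. Proposition 3.1 below shows that, for $d\ge1$,

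$$h(d,e)\le(2d)^{\lceil\log_2(e+1)\rceil}.\tag{1}$$

**Proposition 2.3.** Let $B$ be a dual-efficient basis specifying a vertex $X$ of degeneracy degree $\sigma$. Let $E$ be an efficient edge, bounded or not, issued from $X$ in the direction $D_E$. There is a chain of at most $h(\sigma+1,n-1)$ pivots, all of whose bases specify $X$, from $B$ to a basis $B'$ with the following property: for some $\mu>0$, the basis $B'$ has a $\mu$-degenerate column whose direction is a positive multiple of $D_E$.

**Proof.** Let $B$ be $\lambda$-dual-efficient, and let all points of $E$ solve $\mathrm{LP}(\lambda')$, with $\lambda'>0$. Put $c=c_\lambda$ and $p=c_{\lambda'}$. We have $a_j(D_E)\le0$ for all $j\in I$. Set

$$J=\{j\in I:a_j(D_E)=0\},\qquad H=\{f\in V^*:f(D_E)=0\}.$$

Since $E$ has dimension one, the forms indexed by $J$ span the hyperplane $H$. By Farkas' lemma, $p\in K(I)$. Since $p(D_E)=0$, it follows that $p\in K(J)$. By Proposition 2.2, $c\in K(N)$.

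*Perturbation of the two objectives.* We choose $c'\in\operatorname{int}K(N)$ and $p'\in K(J)$ such that:

(a) the line $p'+\mathbb Rc'$ meets no subspace spanned by fewer than $n-1$ of the $a_j$;

(b) every cone $K(F)$, $F\subset I$, which meets the segment $[c',p']$ also meets $[c,p]$.

There are finitely many cones $K(F)$, and they are closed. Thus (b) holds whenever $c'$ and $p'$ are close enough to $c$ and $p$.

Fix such a $c'$. It is a combination of the $a_j$, $j\in N$, with positive coefficients, so $c'(D_E)<0$. If $W$ is one of the subspaces in (a), the points $p'\in H$ which it excludes form the set $(W+\mathbb Rc')\cap H$. The space $W+\mathbb Rc'$ has dimension at most $n-1$ and is not contained in $H$, so this set is a proper subspace of $H$. As $K(J)$ spans $H$, we can choose $p'\in K(J)$ arbitrarily close to $p$ outside these finitely many subspaces.

*The auxiliary polyhedron.* Let

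$$Q=\Big\{(s,y)\in\mathbb R\times\mathbb R^I:\ \sum_{j\in I}y_ja_j=p'+sc',\ \ y\ge0\Big\}.\tag{2}$$

The equations in (2) define an affine space of dimension $\sigma+1$. There are $n+\sigma$ inequalities, so the excess is $n-1$. By (a), every solution of the equations has at least $n-1$ nonzero components $y_j$. Thus the inequalities are in general position.

Evaluating (2) at $D_E$ gives

$$s=\sum_{j\in I}y_j\,a_j(D_E)/c'(D_E).$$

Hence $s\ge0$ on $Q$, with equality exactly when $y$ is supported in $J$. The value $0$ is attained because $p'\in K(J)$.

Let $z$ be a vertex of $Q$, and let $F$ be the support of its part $y$. Then $|F|=n-1$, and $z$ is the only solution of the equations with $y$ supported in $F$. Therefore $c'$ and the $a_j$, $j\in F$, are linearly independent. Let $D\in V$ satisfy $c'(D)=1$ and $a_j(D)=0$ for $j\in F$. Each edge at $z$ has a support of the form $F\cup\{i\}$. Evaluating (2) at $D$ shows that, along this edge,

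$$s-s(z)=y_i\,a_i(D).\tag{3}$$

So $s$ increases from $z$ along the edge if $a_i(D)>0$, and decreases if $a_i(D)<0$.

*The chain.* Since $c'\in\operatorname{int}K(N)$, we have $p'+sc'\in\operatorname{int}K(N)$ for all large $s$. The points of $Q$ supported in $N$ therefore form an unbounded edge, along which $s$ increases from a vertex $z_0$.

Take a complete descending path from $z_0$ with $q\le h(\sigma+1,n-1)$ edges. As $s$ is bounded below, it is a sequence of vertices $z_0,\dots,z_q$ with $s(z_q)=0$. Let $F_l$ be the support of $z_l$. Put $N_0=N$, and let $N_l$ be the support of the edge $[z_{l-1},z_l]$ for $l\ge1$.

The cone $K(F_l)$ contains $(p'+s(z_l)c')/(1+s(z_l))$, which is a point of $[c',p']$. By (b),

$$c_{\mu_l}\in K(F_l)\quad\text{for some }\mu_l\in[\lambda,\lambda'],\qquad l=0,\dots,q.\tag{4}$$

For $l<q$, write $N_l=F_l\cup\{i\}$ and $N_{l+1}=F_l\cup\{j\}$. Seen from $z_l$, the function $s$ increases along the first edge and decreases along the second. By (3) and Proposition 2.2(iii), these two sets are complements of bases joined by a positive pivot on column $i$. By (4) and Proposition 2.2(ii), both bases are $\mu_l$-dual-efficient and this column is $\mu_l$-degenerate. We have obtained a chain of $q$ pivots starting at $B$.

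Let $B'$ be its last basis, whose complement is $N_q=F_q\cup\{i\}$. By (4), column $i$ is $\mu_q$-degenerate. Since $s(z_q)=0$, we have $F_q\subset J$. Thus $D(B',i)$ is proportional to $D_E$. The factor is positive because $D(B',i)_i=1$ and $(D_E)_i\ge0$. □

The edges of $Q$ on which $s$ is constant do not correspond to bases. This is why the proof needs a strictly descending path. We can now state the main result.

**Theorem 2.1.** Let $\nu$ be the number of efficient vertices plus the number of efficient extreme directions. Suppose that every efficient vertex has degeneracy degree at most $\sigma$; one may always take $\sigma=m$. Put

$$\kappa=h(\sigma+1,n-1)+1\ \le\ (2\sigma+2)^{\lceil\log_2n\rceil}+1 .$$

Every dual-efficient basis $B_0$ is the root of a tree $\mathscr T\subset\mathscr H$ such that:

(i) $\mathscr T$ is exhaustive;

(ii) $\mathscr T$ has at most $1+\kappa(\nu-1)$ nodes;

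(iii) an efficient vertex at distance $r$ in $\Gamma$ from the vertex specified by $B_0$ is specified by a node of depth at most $\kappa r$.

**Proof.** Let $X_0$ be the vertex specified by $B_0$. By Proposition 2.1, $\Gamma$ has a breadth-first spanning tree rooted at $X_0$. We assign a dual-efficient basis $B(X)$ to each of its vertices, starting with $B(X_0)=B_0$.

Let $X'$ be a child of $X$. Apply Proposition 2.3 to $B(X)$ and to the edge $[X,X']$, and then pivot on the column it provides, in any row selected by the ratio test. This is a positive pivot on a $\mu$-degenerate column, and it leads to a basis specifying $X'$, which we call $B(X')$. Thus $B(X)$ and $B(X')$ are joined by at most $\kappa$ pivots.

For each efficient extreme direction, choose an unbounded efficient edge with this direction, issued from a vertex $X$. Proposition 2.3 gives a chain of fewer than $\kappa$ pivots from $B(X)$ to a node to which the direction is adjacent.

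The union of these $\nu-1$ chains and of $B_0$ is connected and exhaustive, and has at most $1+\kappa(\nu-1)$ nodes. Any breadth-first spanning tree of this union rooted at $B_0$ satisfies (i)–(iii). The bound on $\kappa$ is (1). □

**Remark 2.1.** Apply Theorem 2.1 to the right-hand side $b_\varepsilon$, with any node of $\mathscr L_{B_0}$ as root. Each vertex now has a single basis, so the tree spans $\mathscr L_{B_0}$. This recovers Theorem 2.2 of Ref. 1. The gain comes from applying Theorem 2.1 to $b$ itself, where $\nu$ counts only the vertices and directions of the original problem.

**Remark 2.2.** An exhaustive subgraph needs at least one node per efficient vertex. When $S$ is bounded, $\mathscr T$ is therefore within the factor $\kappa$ of the smallest possible size. This factor does not depend on $k$ or on the coefficients. It is polynomial in $n$ for fixed $\sigma$.

## 3. Determination of Short Descending Paths

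It remains to prove (1). The recursion below is that of Kalai (Ref. 15), measured by the excess as in Ref. 17. We give it in full because we need strict descent for a function which may be constant on edges, and because we need to compute the path.

Let $R$ be defined in dimension $d$ by $d+e$ inequalities in general position, and let $x$ be a vertex of $R$. For a set $P$ of these inequalities, $R_P$ denotes the polyhedron defined by $P$ alone. For an inequality $j$, $R^j$ denotes the face of $R$ on which $j$ is tight. When $R^j$ is nonempty, it is defined by the other inequalities in a space of dimension $d-1$. These systems are again in general position.

**Subroutine DESCENT$(R,x)$**

Step D1. If $x$ minimizes $s$ on $R$, return the empty path. Otherwise, if $e=0$, return a descending edge issued from $x$. In the remaining case, let $P$ be the set of the $d$ inequalities tight at $x$, and record the empty path for each of them.

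Step D2. While $|P|\le d+\lfloor e/2\rfloor$, call DESCENT$(R_P,x)$. If no inequality outside $P$ becomes tight along the resulting path, return this path. Otherwise, cut the path at the first point where such an inequality $j$ is tight, record the truncated path for $j$, and add $j$ to $P$.

Step D3. Choose $j\in P$ for which the infimum of $s$ on $R^j$ is least, the value $-\infty$ being allowed. Follow the path recorded for $j$ to its endpoint $x'$, and continue with DESCENT$(R^j,x')$. If the path so obtained is complete in $R$, return it. Otherwise, let $x''$ be its last vertex.

Step D4. Let $R'$ be defined by $j$ and by the inequalities outside $P$. Append DESCENT$(R',x'')$ and return the whole path.

**Proposition 3.1.** Let $d\ge1$ and $r=\lceil\log_2(e+1)\rceil$. The subroutine returns a complete descending path of $R$ with at most $(2d)^r$ edges. It makes at most $(d(e+4))^r$ calls in all.

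**Proof.** We prove correctness by induction on $d+e$, including the case $d=0$. Step D1 settles the case $d=0$. It also settles the case $e=0$, in which $R$ is a cone with apex $x$. Suppose now that $d,e\ge1$.

In Step D2, $R_P$ has excess at most $\lfloor e/2\rfloor$, and $x$ satisfies strictly the inequalities outside $P$. If none of them becomes tight, the path lies in $R$. Since it is complete in $R_P\supset R$, it is complete in $R$. Otherwise, by general position, the cutting point is interior to an edge of $R_P$, and that edge crosses the hyperplane of $j$. The cutting point is thus a vertex of $R$, and the recorded path is a descending path of $R$.

If Step D4 is reached, $x''$ minimizes $s$ on $R^j$ but not on $R$. By the choice of $j$,

$$s\ge s(x'')\quad\text{on }R^i,\qquad\text{for every }i\in P.\tag{5}$$

Some descending edge of $R$ leaves $x''$. By (5), the $d-1$ inequalities tight along this edge are outside $P$. The remaining inequality tight at $x''$ is $j$. So $x''$ is a vertex of $R'$ and satisfies strictly all the discarded inequalities.

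No descending path of $R'$ from $x''$ can make a discarded inequality tight. Indeed, the first point where this happened would lie in some $R^i$, $i\in P$, contrary to (5). The appended path therefore lies in $R$ and is complete in $R$. Since $|P|=d+\lfloor e/2\rfloor+1$, the system defining $R'$ has $\lceil e/2\rceil$ inequalities, and its excess is at most $\lfloor e/2\rfloor$. This completes the induction.

Let $g(d,r)$ be the greatest length of a returned path when the dimension is at most $d$ and the excess is less than $2^r$. We have

$$g(0,r)=0,\qquad g(d,0)\le1,\qquad g(d,r)\le g(d-1,r)+2g(d,r-1).$$

It follows that $g(d,r)\le2d\,g(d,r-1)$, and so $g(d,r)\le(2d)^r$.

Let $t(d,r)$ be the corresponding number of calls. The excess never exceeds its initial value $e$, so that

$$t(0,r)=t(d,0)=1,\qquad t(d,r)\le1+t(d-1,r)+(e+2)\,t(d,r-1).$$

Hence $t(d,r)\le d(e+4)\,t(d,r-1)$, which gives the second bound. □

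**Corollary 3.1.** Suppose that (LVMP) has rational data of encoding length $L$. Given $B$ and $E$ as in Proposition 2.3, a chain of the kind described there, with at most $(2\sigma+2)^{\lceil\log_2n\rceil}$ pivots, can be computed in time

$$(n+m)^{O(\log n)}L^{O(1)}.$$

Suppose that $B_0$, a breadth-first spanning tree of $\Gamma$ rooted at its vertex, and one unbounded efficient edge per efficient extreme direction are given. Then a tree satisfying Theorem 2.1, with $\kappa$ replaced by its explicit upper bound, can be computed in $\nu$ times this time.

**Proof.** The weights $\lambda$ and $\lambda'$ are found by linear programming and have length polynomial in $L$. Enumerate $J$ as $j_1,j_2,\dots$, and take

$$c'=c+\varepsilon\sum_{j\in N}a_j,\qquad p'=p+\eta\,a_{j_1}+\eta^2a_{j_2}+\cdots .$$

By the usual bounds on subdeterminants, a cone $K(F)$ which misses $[c,p]$ is at distance at least $2^{-L^{O(1)}}$ from it. So (b) holds for all $\varepsilon$ and $\eta$ below a positive number of polynomial length. Fix such an $\varepsilon$, itself of polynomial length.

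Each subspace excluded by (a) is annihilated by a functional of polynomial length which is not zero on $H$. Since the $a_j$, $j\in J$, span $H$, the value of this functional at $p'$ is a nonzero polynomial in $\eta$. Its positive roots are at least $2^{-L^{O(1)}}$. Thus (a) also holds for a suitable $\eta$ of polynomial length.

Now apply DESCENT to $(Q,z_0)$. Each call solves $O(n+m)$ linear programs obtained from (2) by dropping inequalities or making them tight. The first claim follows from Proposition 3.1. The second follows from the proof of Theorem 2.1. □

## 4. A Lower Bound from the Diameter of Polyhedra

Let $\delta(d,e)$ be the largest diameter of the graph of a simple pointed polyhedron of dimension at most $d$ whose number of facets exceeds its dimension by at most $e$. The restriction to simple polyhedra does not change the largest diameter (see Ref. 17). The polynomial Hirsch conjecture asserts that $\delta$ is bounded by a polynomial.

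The next construction places an arbitrary simple pointed polyhedron at one degenerate vertex, in the spirit of Megiddo (Ref. 19).

**Theorem 4.1.** Let $R$ be a simple pointed polyhedron of dimension $d\ge1$ with $d+e$ facets, and let two of its vertices be at distance $\rho$. There is a bicriteria problem with $m=d+1$ and $n=e+1$, and a dual-efficient basis $B_0$, such that:

(i) the efficient set is a segment whose ends have degeneracy degrees $d$ and $0$;

(ii) every connected exhaustive subgraph of $\mathscr H$ containing $B_0$ has at least $\rho+2$ nodes.

**Proof.** Write $R=\{z\in\mathbb R^d:Gz\ge g\}$, with one row per facet. Let the two vertices be $\bar z$ and $0$, so that $g\le0$. Let $Y^*$ be the indicator vector of the $d$ rows tight at $0$, and put $\ell=G^TY^*$. Consider the problem

$$\max\begin{bmatrix}-x\\ g^TY+x\end{bmatrix},\qquad\text{s.t.}\quad G^TY-x\ell=0,\quad x+x'=1,\quad Y\ge0,\quad x,x'\ge0 .$$

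Its matrix has rank $d+1$ and $d+e+2$ columns.

We have $g^TY\le0$, with equality exactly when $Y$ is supported on the rows tight at $0$. These rows are independent, so equality and feasibility force $Y=xY^*$. The efficient set is therefore the segment with ends

$$X^0=(0,0,1),\qquad X^1=(Y^*,1,0).$$

This proves (i).

Normalize the weights by $\lambda_2=1$. A basis is $\lambda$-dual-efficient if and only if its multipliers $(z,\zeta)$ satisfy

$$Gz\ge g,\qquad \zeta-\ell^Tz\ge1-\lambda_1,\qquad \zeta\ge0 .$$

Let $B_0$ consist of $x'$ and of the variables $Y_i$ whose rows are tight at $\bar z$. It specifies $X^0$ and has multipliers $(\bar z,0)$. So it is dual-efficient for $\lambda_1$ large.

Every node $B$ of $\mathscr H$ contains $d+1$ variables, of which at least $d-1$ are among the $Y_i$. The corresponding rows of $G$ are independent. Making them tight defines a face $\Phi(B)$ of $R$ of dimension at most one. This face contains the multiplier $z$ of $B$ for every $\lambda$ such that $B$ is $\lambda$-dual-efficient. Two adjacent nodes have the same multipliers for some such $\lambda$, so their faces meet.

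We have $\Phi(B_0)=\{\bar z\}$, and the only basis specifying $X^1$ has the face $\{0\}$. Along any chain joining these two bases, the faces therefore include the edges of a path from $\bar z$ to $0$ in $R$. The chain has at least $\rho$ nodes whose faces are edges, in addition to its two ends. □

**Corollary 4.1.** Let $\kappa^*(\sigma,n)$ be the least number which can replace $\kappa$ in Theorem 2.1(i)–(ii), for all roots and all problems with at most $n$ nonbasic variables whose efficient vertices have degeneracy degree at most $\sigma$. For $\sigma\ge1$,

$$\delta(\sigma,n-1)+1\ \le\ \kappa^*(\sigma,n)\ \le\ h(\sigma+1,n-1)+1 .$$

In particular, a polynomial bound on $\kappa^*$, even for two objectives, would imply the polynomial Hirsch conjecture. Conversely, a polynomial bound on the monotone quantity $h$ would give one on $\kappa^*$.

**Proof.** The upper bound is Theorem 2.1. The lower bound follows from Theorem 4.1, where $\nu=2$. □

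## 5. Comparison with the Lexicographical Rule

We now show that the graphs $\mathscr L_{B_0}$ need not contain any small connected exhaustive subgraph. Exponentially long parametric paths go back to Murty (Ref. 20). Black (Ref. 21) obtained examples in which every shadow path from a given vertex is exponentially long. Black and Xue (Ref. 22) showed that all coherent monotone paths of a polytope may exceed the Kalai–Kleitman bound. The example below is an instance of this last phenomenon, and we prove it directly in the language of bases.

Let $\varphi(x)=|2x-1|$, and consider the simplicial cone

$$\Omega=\{\omega\in\mathbb R^d:\ \omega_i\ge4\omega_{i+1}\text{ for }i<d,\ \ \omega_d\ge0\}.$$

**Proposition 5.1.** Fix $z_0\in\mathbb R$, and let $z_i^*=\varphi^i(z_0)$ be its iterates. If $\omega\in\Omega$ and $z_i\ge\varphi(z_{i-1})$ for $i=1,\dots,d$, then

$$\sum_{i=1}^d\omega_iz_i\ge\sum_{i=1}^d\omega_iz_i^* .$$

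**Proof.** Choose signs $\eta_i=\pm1$ such that $z_i^*=\eta_i(2z_{i-1}^*-1)$, and put $\xi_i=z_i-z_i^*$. Then $\xi_0=0$ and $\xi_i-2\eta_i\xi_{i-1}\ge0$.

Define $y_d=\omega_d$ and $y_i=\omega_i+2\eta_{i+1}y_{i+1}$ for $i<d$. By downward induction, $0\le y_i\le2\omega_i$. Hence

$$\sum_i\omega_i\xi_i=\sum_iy_i(\xi_i-2\eta_i\xi_{i-1})\ge0.\qquad\square$$

**Theorem 5.1.** For each $d\ge1$, there is a bicriteria problem with bounded feasible set, $m=2d+1$, and $n=2d^2+3d+2$, such that:

(i) there are $2d+3$ efficient vertices, each of degeneracy degree $d$;

(ii) for every ordered basis $B_0$, every connected exhaustive subgraph of $\mathscr L_{B_0}$ has at least $2^d$ nodes.

**Proof.** Take the $d$ unit vectors of $\mathbb R^d$ together with the opposite of their sum. The $d+1$ simplicial cones generated by $d$ of these vectors cover $\mathbb R^d$. Choose invertible matrices $T_0,\dots,T_d$ such that these cones are the sets $T_l^T\Omega$. For $z\in\mathbb R^d$ and $t\in\mathbb R$, write $z^l=T_lz$ and $z_0^l=t-2l$.

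*The problem.* We define it through its dual. The dual variables are $U=(z,u)\in\mathbb R^d\times\mathbb R^{d+1}$. The dual constraints are, for $l=0,\dots,d$,

$$u_l\ge0,\qquad u_l\ge2l-t,\qquad u_l\ge t-2l-1,\tag{6}$$

$$z_i^l+Mu_l\ge\pm(2z_{i-1}^l-1),\qquad i=1,\dots,d,\tag{7}$$

where $M>0$ is chosen below. Write these $(d+1)(2d+3)$ inequalities as $U^TA\ge\gamma(t)$, with $\gamma$ affine in $t$. The matrix $A$ has rank $2d+1$, since $U^TA=0$ gives first $u=0$ and then $z=0$.

Let $b$ be $0$ on the rows of $z$ and $1$ on the rows of $u$. Take $\gamma(-1)$ and $\gamma(2d+2)$ as the two objectives. The normalized positive weights then correspond to the values $t\in(-1,2d+2)$. The rows of $u$ show that $S$ is bounded.

*The efficient set.* Let $u_l(t)$ be the distance from $t$ to $[2l,2l+1]$. The inequalities (6) say that $u\ge u(t)$. For each $t$, there is an index $l$ such that $u_{l'}(t)\ge1/2$ for all $l'\ne l$. For any such $l$, and for $\theta\in\{0,1\}$, define a point $z(t,l,\theta)$ by

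$$z_i^l=\varphi(z_{i-1}^l)+\theta,\qquad i=1,\dots,d .$$

As $t$ ranges over $[-1,2d+2]$, these points remain in a bounded set which does not depend on $M$. We can therefore fix $M$ so large that, with $u=u(t)$, each of them satisfies strictly the inequalities (7) of index $l'\neq l$.

The point $(z(t,l,1),u(t))$ then satisfies all of (7) strictly. Consequently, a dual feasible point is optimal for $b$ exactly when $u=u(t)$. By complementary slackness, the optimal primal solutions are those in which the variables of (7) vanish and, for each $l$, the three variables of (6) have sum one and are supported on the tight inequalities.

For each $l$, exactly one inequality in (6) is tight, except at $t=2l$ and $t=2l+1$, where two are tight. The efficient set is thus a polygonal line with $2d+3$ vertices. Each vertex has $d+1$ positive components, which proves (i). The first vertex is optimal only for $t\le0$, and the last only for $t\ge2d+1$.

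*The lexicographic graph.* Fix $B_0$, and let $\omega$ be the part of $b_\varepsilon$ on the rows of $z$. Choose $l$ such that $\omega\in T_l^T\Omega$. For a node $B$ of $\mathscr L_{B_0}$, let $\Lambda(B)$ be the interval of those $t\in(-1,2d+2)$ for which $B$ is dual-efficient. Its multipliers $U_B(t)$ are affine in $t$.

Let $t\in\Lambda(B)\cap[2l,2l+1]$. Since $B$ is feasible for $b$, the point $U_B(t)$ is dual optimal for $b$, so its part $u$ equals $u(t)$. In particular, $u_l=0$. Since $B$ is nondegenerate for $b_\varepsilon$, the point $U_B(t)$ is the unique dual optimal solution for $b_\varepsilon$.

The point $(z(t,l,0),u(t))$ is dual feasible. By Proposition 5.1, its value for $b_\varepsilon$ is at most that of $U_B(t)$. The two points are therefore equal. It follows that $\varphi^d(t-2l)$ is affine on $\Lambda(B)\cap[2l,2l+1]$. On $[0,1]$, the function $\varphi^d$ has slopes $\pm2^d$ and takes its values in $[0,1]$. So this intersection has length at most $2^{-d}$.

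Adjacent nodes have intersecting intervals $\Lambda(B)$. In a connected exhaustive subgraph, the union of these intervals is thus an interval containing a point $t\le0$ and a point $t\ge2d+1$. It covers $[2l,2l+1]$, and this requires at least $2^d$ nodes. □

On these problems, Theorem 2.1 gives an exhaustive tree with $2^{O(\log^2d)}$ nodes from every root. The proof of Theorem 5.1 uses only that the bases feasible for $b_\varepsilon$ are nondegenerate for $b_\varepsilon$ and feasible for $b$. Its conclusion therefore holds for every perturbation of the right-hand side with these two properties.

## 6. Conclusions

The efficient vertices and extreme directions of any multiobjective linear program can be reached from any dual-efficient basis by a tree with quasi-polynomially many dual-efficient bases per vertex or direction. A fixed lexicographic perturbation may need exponentially many. The best possible factor lies between the diameter of polyhedra and its strictly monotone version, and we do not know whether it is polynomially equivalent to either.

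The construction takes the efficient edges as input, so it does not by itself enumerate the efficient vertices. Also, unlike $\mathscr L_{B_0}$, the tree need not contain an optimal basis for every weight for which $\mathrm{LP}(\lambda)$ is solvable. Whether comparably short chains can be found by a pivoting rule which does not know the target edge is left open.
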